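# Sharp Cut-offs for the Context Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The context algorithm estimates the tree of a variable length Markov chain on a finite alphabet $\mathcal X$ by pruning nodes whose likelihood statistic is below $C\log n$. Bühlmann and Wyner (1999) proved its consistency for models of increasing dimension when $C>2|\mathcal X|+4$. We show that the critical constant is $1$, for every alphabet. Consistency holds for all $C>1$, under weaker mixing, without a lower bound on the transition probabilities and without the $n^{1/2}$ limit on the size of the tree. For every $C<1$ it fails for a fixed i.i.d. source.

We also find the critical constant when only stationarity is assumed. It is $3/2$. Above this value the probability of a spurious node tends to zero uniformly over all stationary processes, for which $C>2|\mathcal X|^2$ was required before. Below it, this probability can tend to one.

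*AMS subject classifications.* Primary 62M05; secondary 60G10, 60G42, 68R15, 94A15.

*Key words and phrases.* Bracketing, context algorithm, context tree, model selection, periods of words, strong mixing, variable length Markov chain.

*Short title:* Cut-offs for the Context Algorithm

## 1 Introduction

A variable length Markov chain (VLMC) on an alphabet $\mathcal X$ of size $d$ is described by a tree that records how much of each past is needed to predict the next symbol. The context algorithm of Rissanen (1983) estimates this tree from $n$ observations. It grows a large tree and then removes terminal nodes whose likelihood statistic is below a cut-off $K_n\sim C\log n$. Bühlmann and Wyner (1999, Theorem 3.1) proved that this recovers the true tree, with no restriction on the depth of the search, even if the true model grows with $n$. Their theorem leaves two problems.

**Problem 1:** It requires $C>2d+4$. The statistic at a true node grows linearly with the number of visits, so an unnecessarily large $C$ raises in proportion the number of visits needed to detect the node. How small can $C$ be?

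**Problem 2:** Its mixing and positivity assumptions are hard to check from data. Which cut-off prevents spurious nodes when they are dropped?

The table gives the values that $C$ has to exceed. Neither of the last two rows can be improved.

| | general $d$ | $d=2$ | $d=4$ | $d=20$ |
|---|---|---|---|---|
| Bühlmann and Wyner (1999), mixing and positivity | $2d+4$ | 8 | 12 | 44 |
| Garivier and Leonardi (2011), no mixing | $2d^2$ | 8 | 32 | 800 |
| Section 3, mixing | $1$ | 1 | 1 | 1 |
| Section 4, stationarity only | $3/2$ | 1.5 | 1.5 | 1.5 |

The second and fourth rows concern overestimation. The second comes from the bound $e(K_n\log n+d^2)n^2e^{-K_n/d^2}$ of Garivier and Leonardi (2011, Theorem 2.14), the closest earlier result on Problem 2.

Weinberger, Rissanen and Feder (1995) treated a fixed source and depth at most $\log n/\log d$, with a constant that also grows like $2d$. Any $C>0$ is allowed in Duarte, Galves and Garcia (2006), but they estimate only the current context, which involves $O(\log n)$ tests. For penalized likelihood, which is a different estimator, see Csiszár and Talata (2006) and Garivier (2006); van Handel (2011) studies minimal penalties for the Markov order. Belloni and Oliveira (2017) recover growing trees with up to $n^{1-\epsilon}$ leaves by a different pruning rule, whose confidence radii contain a term $\log n^2$. To our knowledge the critical cut-off of the context algorithm has not been determined in either problem.

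The main obstacle is the number of tests. A sample can contain of the order of $n^2$ distinct words, so an optimal deviation inequality and a union bound over all of them give only $C>2$. At most $n$ of these words branch in the sample tree, which suggests the constant $1$. But the branching words depend on the data, and a process with long memory can exploit this dependence. We show that it can gain a factor $n^{1/2}$, up to logarithms, and no more. Under mixing the gain disappears.

Section 2 fixes the model. Section 3 describes the algorithm and solves Problem 1, and section 4 solves Problem 2. The proofs are collected in section 5.

## 2 Variable length Markov chains

The alphabet $\mathcal X\supseteq\{0,1\}$ is fixed and logarithms are natural. We write words in time order, $x_i^j=x_i\cdots x_j$, whereas Bühlmann and Wyner (1999) reverse them.

Let $(X_t)_{t\in\mathbb Z}$ be stationary with law $P$. A word $w$ *occurs at time* $t$ if $X_{t-|w|+1}^t=w$. This event has probability $P(w)$, and $P(x|w)=P(wx)/P(w)$. Put
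$$\mathcal F_t=\sigma(X_s;\,s\le t),\qquad p_t(x)=\mathbb P[X_{t+1}=x\mid\mathcal F_t].$$

**Definition 2.1** *A word $w$ with $P(w)>0$ is sufficient if $p_t=P(\cdot|w)$ almost surely on the event that $w$ occurs at time $t$. A context is a sufficient word with no sufficient proper suffix. The process is a VLMC if, for some $k$, all words of length $k$ and positive probability are sufficient.*

A word of positive probability with a sufficient suffix is itself sufficient.

### 2.1 Tree representation

Words form a tree whose root is the empty word and in which $w$ has the children $uw$, $u\in\mathcal X$. For a VLMC, let $\tau$ be the set of contexts. The *context tree* $\mathcal T$ is the set of their suffixes, and $\tau$ is its set of leaves. The *state* $Z_t$ is the context that occurs at time $t$.

This is the definition used by Csiszár and Talata (2006) and Garivier and Leonardi (2011). Bühlmann and Wyner also allow some of the children of a node to be lumped into one state. We keep such children separate.

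### 2.2 Sequences of models

As in the moving truth model of Bühlmann and Wyner, the sample $X_1,\dots,X_n$ is drawn from a stationary law $P_n$ that may change with $n$. Its contexts and tree are $\tau_n$ and $\mathcal T_n$. We often omit the index $n$.

## 3 Context algorithm and its critical cut-off

### 3.1 Context algorithm

Let
$$I(w)=\{t;\ |w|\le t\le n-1,\ w\text{ occurs at time }t\},\qquad N(w)=|I(w)|,$$
and let $\hat P(\cdot|w)$ be the empirical distribution of $(X_{t+1})_{t\in I(w)}$. With $D$ the Kullback–Leibler divergence, put
$$\Delta_{uw}=N(uw)\,D\big(\hat P(\cdot|uw)\,\|\,\hat P(\cdot|w)\big),\qquad u\in\mathcal X,$$
which is zero if $N(uw)=0$. Given a cut-off $K=K_n>0$, the algorithm is as follows.

**Step 1** Start with the tree of all words $w$ with $N(w)\ge2$.

**Step 2** Remove a terminal node $uw$ if $\Delta_{uw}<K$, and repeat as long as possible. Call the result $\hat{\mathcal T}$.

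**Step 3** Estimate the transition law after a given past by $\hat P(\cdot|w)$, where $w$ is the longest suffix of that past in $\hat{\mathcal T}$.

Thus $\hat{\mathcal T}$ consists of the root and all suffixes of words $uw$ with $N(uw)\ge2$ and $\Delta_{uw}\ge K$. The *overestimation event* is
$$O_n=\{\text{some sufficient word has a child in }\hat{\mathcal T}\}.$$
It is defined for any stationary process. For a VLMC it equals $\{\hat{\mathcal T}\not\subseteq\mathcal T_n\}$ almost surely.

**Remark 3.1.** The version studied by Garivier and Leonardi (2011) keeps the children of $w$ when $\Delta_w^+=\sum_u\Delta_{uw}\ge K$. We prove our upper bounds for the larger event
$$O_n^+=\{\Delta^+_w\ge K\text{ for some sufficient }w\}\supseteq O_n$$
and our lower bounds for $O_n$. The critical constants are therefore the same for both versions.

**Remark 3.2.** Bühlmann and Wyner also count in $N(w)$ an occurrence at time $n$. This changes $\Delta_{uw}$ by at most $1$ and does not affect the critical constants.

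### 3.2 Consistency under increasing dimensionality

For a sequence of VLMC's let
$$b_n=\min_{w\in\tau_n}P_n(w),\qquad \epsilon_{uw}=\|P_n(\cdot|uw)-P_n(\cdot|w)\|_1,$$
$$\phi_n(k)=\operatorname{ess\,sup}\max_{B\subseteq\tau_n}\big|\mathbb P[Z_k\in B\mid\mathcal F_0]-\mathbb P[Z_k\in B]\big|,\qquad \Phi_n=1+\sum_{k\ge0}\phi_n(k).$$
The first assumption says that the contexts can be detected. It is void if $\mathcal T_n$ is the root.

**(S)** $\displaystyle \min_{uw\in\tau_n}\frac{nP_n(uw)\,\epsilon_{uw}^2}{\Phi_n\log n}\to\infty$.

Against overestimation, either of the next two assumptions is enough. Let
$$\alpha_n(m)=\sup\big\{|\mathbb P[B\cap B']-\mathbb P[B]\mathbb P[B']|;\ B\in\mathcal F_0,\ B'\in\sigma(X_s;\,s\ge m)\big\}.$$
Put $\gamma(w)=1-\max_xP_n(x|w)$ if $w$ is sufficient, and $\gamma(w)=0$ otherwise.

**(M)** $n^A\alpha_n(\lceil n^\delta\rceil)\to0$ for all $A,\delta>0$.

**(N)** There are numbers $\gamma_n=n^{-o(1)}$ such that every nonzero $\gamma(w)$ is at least $\gamma_n$.

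Every fixed VLMC satisfies (N).

**Remark 3.3.** Bühlmann and Wyner make three assumptions. Their (A1) is used to obtain geometric $\phi$-mixing of $(Z_t)$ and $(X_t)$, uniformly in $n$ (their Remark 3.7), and we read it in this sense. It implies (M) and $\Phi_n=O(1)$. The separation part of their (A2) is $nb_n\min\epsilon_{uw}^2\ge c(\log n)^{1+\delta}$, which then implies (S). We do not need the other part of (A2), $b_n^{-1}=O(n^{1/2}/(\log n)^{1/2+\beta})$. Nor do we need (A3), which asks that all transition probabilities be at least $c/n$.

**Theorem 3.1** *Let $(P_n)$ be VLMC's satisfying (S) and at least one of (M) and (N). Let $K_n\sim C\log n$ with $C>1$. Then, with probability tending to one,*

*(i) $\hat{\mathcal T}=\mathcal T_n$,*

*(ii) $\displaystyle\max_{w\in\tau_n}\|\hat P(\cdot|w)-P_n(\cdot|w)\|_1\le4\Big(\frac{\log n}{nb_n}\Big)^{1/2}$, and this bound tends to zero.*

The proof gives $\mathbb P[O_n]\le n^{1-C+o(1)}$ without (S) and without finite memory; see Theorem 5.1.

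If $\Phi_n$ and the $1/\epsilon_{uw}$ are bounded, (S) reads $b_n^{-1}=o(n/\log n)$. Growth beyond $n^{1/2}$ was obtained earlier by Belloni and Oliveira (2017) for their estimator, under $\beta$-mixing and a different separation condition. The main point of Theorem 3.1 is its cut-off, which the next result shows to be sharp.

**Theorem 3.2** *For every $0<C<1$ there is a $\theta\in(0,1)$ such that, for i.i.d. Bernoulli$(\theta)$ data and $K_n\sim C\log n$, we have $\mathbb P[O_n]\to1$.*

This source does not depend on $n$, and it satisfies (S), (M) and (N). For $d=2$ it also satisfies (A1)–(A3). For $d>2$ we can restore (A3) by mixing in each remaining letter with probability $1/n$. The sample then avoids these letters with probability tending to $e^{-(d-2)}$, so consistency still fails. Hence $1$ is also the critical constant under the original assumptions of Bühlmann and Wyner.

## 4 The cut-off for arbitrary stationary processes

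We now drop (M) and (N).

**Theorem 4.1** *(i) For every $A>0$ there is a constant $c=c(A,d)$ such that, for every stationary process, all $n\ge8$ and all $0<K\le A\log n$,*
$$\mathbb P[O_n]\le\mathbb P[O_n^+]\le c\,n^{3/2}(\log n)^{2d(d+1)+1}e^{-K}.$$
*(ii) If $C>3/2$, the conclusions of Theorem 3.1 hold under (S) alone.*

**Theorem 4.2** *There is a sequence $(P_n)$ of stationary VLMC's with values in $\{0,1\}$ such that $\mathbb P[O_n]\to1$ whenever $K_n\le\frac32\log n-7\log\log n$.*

The smallest cut-off that prevents overestimation uniformly over all stationary processes is thus
$$\tfrac32\log n+O(\log\log n).$$
The exponent comes from a balance between two kinds of words. A sample has $O(nq)$ distinct words of period at most $q$. A word of larger period occurs at most about $n/q$ times, and such words together will count as about $n\cdot n/q$ tests. The two terms are equal at $q=n^{1/2}$.

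**Remark 4.1.** Both critical constants refer to classes of sources, and a particular source may tolerate a smaller one. We do not settle the boundary case $C=1$. Also, the chains in Theorem 4.2 do not satisfy (S). For exact recovery under (S) alone we therefore show only that the critical constant lies in $[1,3/2]$.

## 5 Proofs

We begin with notation and three lemmas that hold for every stationary process. Throughout, $n\ge8$.

Split $I(w)$ into the $d+1$ parts $I_u(w)=I(uw)$, $u\in\mathcal X$, and $I_*(w)=I(w)\cap\{|w|\}$. Let $r_I$ be the empirical distribution of $(X_{t+1})_{t\in I}$. For a distribution $\tilde p$ on $\mathcal X$ put
$$\Lambda_w(\tilde p)=\sum_{u\in\mathcal X\cup\{*\}}|I_u(w)|\,D(r_{I_u(w)}\|\tilde p),\qquad \Lambda_w=\Lambda_w(P(\cdot|w)).$$
Up to a term that is free of $\tilde p$, $\Lambda_w(\tilde p)$ equals $-\sum_{t\in I(w)}\log\tilde p(X_{t+1})$. It is therefore smallest at $\hat P(\cdot|w)$, and
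$$\Delta_w^+\le\Lambda_w(\tilde p)\ \text{ for all }\tilde p,\qquad N(w)D\big(\hat P(\cdot|w)\|P(\cdot|w)\big)\le\Lambda_w. \tag{5.1}$$

We use the following supermartingale bound. Let $a$ be a word, and let $V_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[e^{V_t}|\mathcal F_t]\le1$ on $\{t\in I(a)\}$. Conditioning at the first time in $I(a)$ and applying Markov's inequality gives
$$\mathbb P\Big[N(a)\ge1,\ \sum_{t\in I(a)}V_t\ge z\Big]\le e^{-z}\,\mathbb P[N(a)\ge1]. \tag{5.2}$$

Let $\eta=1/\log n$ and
$$H=\{0\}\cup\{\pm(1-\eta)^j;\ j=0,1,\dots,\ (1-\eta)^j\ge1/(4n)\},$$
so that $|H|=O(\log^2n)$. For $h\in H^{\mathcal X}$ put $p_t^h=(p_t+h)_+$ and
$$Y_t(h)=\log\frac{p_t^h(X_{t+1})}{p_t(X_{t+1})}+1-\sum_xp_t^h(x).$$
Since $ze^{1-z}\le1$, we have $\mathbb E[e^{Y_t(h)}|\mathcal F_t]\le1$. Finally, let $\psi(y)=|H|^{d(d+1)}e^{-(1-\eta)(y-d^2)}$. Then
$$\psi(y)\le c(A,d)(\log n)^{2d(d+1)}e^{-y}\qquad(0<y\le A\log n). \tag{5.3}$$

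The first lemma is a variant of the martingale peeling argument in Csiszár (2002) and Garivier and Leonardi (2011). The idea of weighting a word by its probability of appearing in the sample is from Bühlmann and Wyner (1999).

**Lemma 5.1** *Let $w$ be sufficient and $y>0$. Almost surely on $\{\Lambda_w\ge y\}$ there are $h_u\in H^{\mathcal X}$, $u\in\mathcal X\cup\{*\}$, with*
$$\sum_u\sum_{t\in I_u(w)}Y_t(h_u)\ge(1-\eta)(y-d^2). \tag{5.4}$$
*Consequently $\mathbb P[\Lambda_w\ge y]\le\psi(y)\,\mathbb P[N(w)\ge1]$.*

Proof: Fix a nonempty part $I$, and write $r=r_I$ and $p=P(\cdot|w)$. Let
$$f_x(z)=r(x)\log(z/p(x))-z+p(x),$$
omitting the first term if $r(x)=0$. This function is concave, vanishes at $p(x)$ and is largest at $r(x)$. If $p+h\ge0$, then
$$\sum_{t\in I}Y_t(h)=|I|\sum_xf_x(p(x)+h(x)),\qquad D(r\|p)=\sum_xf_x(r(x)).$$

If $|r(x)-p(x)|\ge1/(2n)$, choose $h(x)=\lambda(r(x)-p(x))\in H$ with $\lambda\in[1-\eta,1]$. By concavity, $f_x(p(x)+h(x))\ge(1-\eta)f_x(r(x))$.

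Otherwise choose $h(x)=0$. In this case $f_x(r(x))\le1/(2n)$. Indeed, if $r(x)=0$ it equals $p(x)$. If $r(x)\ge1/n$, then $p(x)\ge1/(2n)$ and it is at most $(r(x)-p(x))^2/p(x)$.

Hence $\sum_{t\in I}Y_t(h)\ge(1-\eta)(|I|D(r\|p)-d/2)$. Adding over the $d+1$ parts gives (5.4). For the last assertion, apply (5.2) to each of the $|H|^{d(d+1)}$ choices of $(h_u)$. □

An integer $q\ge1$ is a period of $w$ if $w_i=w_{i+q}$ whenever both sides are defined. The least period is $\operatorname{per}(w)$. The theorem of Fine and Wilf (1965) states that a word with periods $q,q'$ and length at least $q+q'$ has period $\gcd(q,q')$. Subwords are always contiguous.

**Lemma 5.2** *(i) Occurrences of $w$ are at least $\operatorname{per}(w)$ apart. In particular $P(w)\le1/\operatorname{per}(w)$.*

*(ii) If $z$ is a subword of $w$ and $|z|\ge2\operatorname{per}(w)$, then $\operatorname{per}(z)=\operatorname{per}(w)$.*

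*(iii) For every integer $q\ge1$, $X_1^n$ has at most $3nq$ distinct subwords $w$ with $\operatorname{per}(w)\le q$.*

Proof: (i) The distance between two occurrences is a period. The bound on $P(w)$ follows by stationarity.

(ii) By the theorem of Fine and Wilf, $\operatorname{per}(z)$ divides $\operatorname{per}(w)$. As $z$ covers a full period of $w$, it follows that $\operatorname{per}(z)$ is a period of $w$.

(iii) At most $2nq$ subwords have length less than $2q$. Charge each remaining subword of least period at most $q$ to the time $t$ at which its first copy in $X_1^n$ ends. By (ii), all words charged to $t$ have the same least period $q'=\operatorname{per}(X_{t-2q+1}^t)\le q$. If the longest has length $l$, then its suffixes of length at most $l-q'$ also have a copy ending at $t-q'$. So at most $q'$ words are charged to $t$. □

Let $\Gamma(w)$ be the sum of $\gamma(v)$ over the proper prefixes $v$ of $w$, including the empty one.

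**Lemma 5.3** *For every $s>0$,*

*(i) $\mathbb P[N(w)\ge2\text{ and }\Gamma(w)>s\text{ for some }w]\le n^2e^{-s}$,*

*(ii) $\sum_{w;\,N(w)\ge1,\,\Gamma(w)\le s}\gamma(w)\le n(s+1)$.*

Proof: (i) Fix starting positions $1\le i<i'\le n$ and let $v_j=X_{i'}^{i'+j-1}$. The symbol $X_{i+j}$ is $\mathcal F_{i'+j-1}$-measurable. So the conditional probability that $X_{i'+j}=X_{i+j}$ is at most $1-\gamma(v_j)\le e^{-\gamma(v_j)}$. Hence
$$1_{[v_j=X_i^{i+j-1}]}\,e^{\Gamma(v_j)},\qquad j\ge0,$$
is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $e^s$ is at most $e^{-s}$. Now sum over $i,i'$.

(ii) For each of the $n$ starting positions, the values of $\gamma$ along successive prefixes with $\Gamma\le s$ add up to at most $s+1$. □

**Proof of Theorem 3.1.**
We treat overestimation and underestimation separately.

**Theorem 5.1** *Let $(P_n)$ be stationary processes satisfying (M) or (N), and let $K_n\sim C\log n$ with $C>0$. Then $\mathbb P[O_n^+]\le n^{1-C+o(1)}$.*

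Mixing enters only through the following lemma.

**Lemma 5.4** *Let $0<\pi\le1$, and let $\mathcal E$ be a family of disjoint subsets of $\mathcal X^l$, each of probability at most $\pi$. If $t_{i+1}-t_i\ge l+m$ for $1\le i<k$, then*
$$\mathbb P\big[\text{some }E\in\mathcal E\text{ contains }X_{t_i-l+1}^{t_i}\text{ for all }i\le k\big]\le\frac2\pi\big((2\pi)^k+k\alpha_n(m)\big).$$

Proof: Merge the sets greedily into at most $1/\pi+1$ classes, each of probability at most $2\pi$. For each class, apply the definition of $\alpha_n(m)$ to the $k-1$ gaps in turn. □

Proof of Theorem 5.1: If $w$ is sufficient and $\Delta_w^+>0$, then $w$ is followed by two different symbols in the sample. Thus $N(w)\ge2$ and $\gamma(w)>0$.

Assume (N), and take $s=K+2\log n$. By Lemma 5.3(ii), at most $n(s+1)/\gamma_n$ words have $N(w)\ge1$, $\Gamma(w)\le s$ and $\gamma(w)>0$. So (5.1), Lemma 5.1 and Lemma 5.3(i) give
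$$\mathbb P[O_n^+]\le e^{-K}+\psi(K)\,n(s+1)/\gamma_n\le n^{1-C+o(1)}.$$

Now assume (M). Fix $\delta\in(0,1)$ and an integer $k\ge(C+4)/\delta$. Put $m=\lceil n^\delta\rceil$ and $\pi=1/(nm)$.

*(a) Small periods.* By Lemmas 5.1 and 5.2(iii), the words with $\operatorname{per}(w)\le m$ contribute at most $3nm\,\psi(K)$ to $\mathbb P[O_n^+]$.

*(b) Many repetitions of a large period.* Suppose that a subword $w$ of $X_1^n$ has $q=\operatorname{per}(w)>m$ and $|w|\ge3kq$. It contains $k$ copies of one word $z$ of length $2q$, at spacing $3q$. By Lemma 5.2, $\operatorname{per}(z)=q$ and $P(z)\le1/q$. Apply Lemma 5.4 to these singletons, and sum over $q$ and the starting position. The probability that such a $w$ exists is at most
$$2n^3\big((2/m)^k+k\alpha_n(m)\big)=o(n^{-C}).$$
It remains to consider, for the $O(\log n)$ powers of two $L$ with $m/2<L\le n$, the sets
$$\mathcal W_L=\{w\text{ sufficient};\ L\le|w|<2L,\ \operatorname{per}(w)>L/(3k)\}.$$

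*(c) Cells.* We use bracketing, in the sense of empirical process theory. Fix $L$ and put $W_t=X_{t-2L+1}^t$. Order $\mathcal X^{2L}$ lexicographically, reading from the right. Then the set $[v]$ of words in $\mathcal X^{2L}$ with suffix $v$ is an interval.

Call $a\in\mathcal W_L$ an *anchor* if it has no proper suffix in $\mathcal W_L$. The intervals of the anchors are disjoint, and each $w\in\mathcal W_L$ has exactly one anchor as a suffix.

Cut each $[a]$ into consecutive intervals, called *cells*. At each step take the longest interval of probability at most $\pi$, and call it a *light* cell. If the next word alone has probability above $\pi$, it forms a cell by itself. Two consecutive cells have total probability above $\pi$, so the number of cells is
$$B_a\le2P(a)/\pi+1. \tag{5.5}$$

We claim that, outside an event of probability $o(n^{-C})$,
$$\text{for every }L\text{, every light cell contains }W_t\text{ for at most }12k^2\text{ times }t\in\{1,\dots,n\}. \tag{5.6}$$
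Occurrences of an anchor are more than $L/(3k)$ apart, so any $4L$ consecutive times contain at most $12k$ of them. If (5.6) fails, we can therefore select $k$ visits to one light cell with gaps at least $4L>2L+m$. By Lemma 5.4, this has probability at most
$$O(\log n)\,n^k\cdot2nm\Big(\big(2/(nm)\big)^k+k\alpha_n(m)\Big)=o(n^{-C}).$$

*(d) Types.* Fix an anchor $a$ and number its cells in order. The *range* of a word $v$ with $[v]\subseteq[a]$ is the pair $(i,j)$ of the first and last cells met by $[v]$. The *type* of a word $w\in\mathcal W_L$ with anchor $a$ is the list of the ranges of its $d$ children. We show that there are at most $3^{d+1}B_a$ types.

A range $(i,i)$ of $w$ determines its type. A range $(i,j)$ with $i<j$ can be identified with the nonempty set of cell boundaries inside $[w]$. Any two such sets are nested or disjoint, so there are at most $2B_a$ of them.

The words with a given range $(i,j)$, $i<j$, have nested intervals. Let $w'$ be the longest of these words. A child of any of the others has an interval that either contains $[w']$ or is disjoint from it. So its range is $(i,j)$, $(i,i)$ or $(j,j)$. Hence each such range carries at most $3^d+1$ types, and the total is at most $B_a+2B_a(3^d+1)\le3^{d+1}B_a$.

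*(e) One supermartingale for each type.* Fix an anchor $a$, a type and a choice of $(h_u)$. Let $U$ be the union of the light cells that are endpoints of the $d$ ranges in the type. There are at most $2d$ of them. Let $w$ have this type and let $z\in[a]\setminus U$. Then $z\in[uw]$ if and only if the cell of $z$ lies within the range of $uw$, because a cell that is not light is a single word.

Call $t\in I(a)$ *doubtful* if $t<2L$ or $W_t\in U$. For all other $t\in I(a)$, the type and $W_t$ determine which part $I_u(w)$, if any, contains $t$. For $t\in I(a)$ define
$$V_t=\begin{cases}\max\{0,\max_uY_t(h_u)\}-\log(d+2),&t\text{ doubtful},\\ Y_t(h_u),&t\text{ not doubtful and }t\in I_u(w),\\ 0,&\text{otherwise.}\end{cases}$$
These variables depend on $w$ only through its type, and $\mathbb E[e^{V_t}|\mathcal F_t]\le1$.

Under (5.6) there are at most $k_0=12k+24dk^2$ doubtful times. Suppose that in addition $\Delta_w^+\ge K$ for some $w$ of this type. Since $I(w)\subseteq I(a)$, (5.1) and (5.4) give, for some $(h_u)$,
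$$\sum_{t\in I(a)}V_t\ge(1-\eta)(K-d^2)-k_0\log(d+2).$$
By (5.2), this has probability at most $(d+2)^{k_0}\psi(K)\min\{1,nP(a)\}$.

By (5.5) and $\sum_aP(a)\le1$,
$$\sum_aB_a\min\{1,nP(a)\}\le2/\pi+n\le3nm.$$
Summing over types, anchors and $L$, and adding the contributions from (a)–(c), we obtain
$$\mathbb P[O_n^+]\le O\big(nm\,\psi(K)\log n\big)+o(n^{-C})\le n^{1+\delta-C+o(1)}.$$
Since $\delta$ is arbitrary, the theorem follows. □

For underestimation we need a Bernstein inequality. Such inequalities are known under $\phi$-mixing, cf. Samson (2000). We derive the form needed here from the martingale approximation of Gordin (1969).

**Lemma 5.5** *For a VLMC with $\Phi<\infty$, let $f_t=f(Z_{t-1},X_t)\in[0,1]$ have mean $\mu\le\bar\mu$. Let $R=\sum_{t=1}^j(f_t-\mu)$. Then for $0<\rho\le1$,*
$$\mathbb P[|R|\ge\rho j\bar\mu]\le4\exp\big(-\rho^2j\bar\mu/(96\Phi)\big).$$

Proof: Put $\bar f_t=f_t-\mu$ and $g_t=\sum_{k\ge1}\mathbb E[\bar f_{t+k}|\mathcal F_t]$. Since $\mathbb E[f_{t+k}|\mathcal F_{t+k-1}]$ is a function of $Z_{t+k-1}$, the $k$th term is bounded by $\phi(k-1)$. So $|g_t|\le\Phi-1$.

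The variables $\zeta_t=\bar f_t+g_t-g_{t-1}$ are martingale differences with $|\zeta_t|\le2\Phi$. Squaring $\zeta_t+g_{t-1}=\bar f_t+g_t$ and summing gives
$$\sum_{t=1}^j(\zeta_t^2+2g_{t-1}\zeta_t)\le\Phi^2+2\Phi\sum_{t=1}^j|\bar f_t|\le\Phi^2+2\Phi(|R|+2j\mu).$$

Let $\lambda=\pm\rho/(48\Phi)$ and $\lambda_t=\lambda-8\lambda^2g_{t-1}$. Then $|\lambda_t|\le2|\lambda|$ and $|\lambda_t\zeta_t|\le1/2$. As $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the sum $G=\sum_t(\lambda_t\zeta_t-\lambda_t^2\zeta_t^2)$ satisfies $\mathbb Ee^G\le1$. Moreover,
$$G\ge\lambda\sum_t\zeta_t-4\lambda^2\sum_t(\zeta_t^2+2g_{t-1}\zeta_t)\ge\lambda R-8\lambda^2\Phi(|R|+2j\mu)-\log2.$$
If $|R|\ge\rho j\bar\mu$, then $|R|+2j\mu\le3|R|/\rho$. For $\lambda$ of the same sign as $R$ we get $G\ge|\lambda R|/2-\log2$. Markov's inequality, applied for both signs, gives the result. □

**Theorem 5.2** *Let $(P_n)$ be VLMC's satisfying (S), and let $K_n=O(\log n)$. With probability tending to one, $\mathcal T_n\subseteq\hat{\mathcal T}$ and assertion (ii) of Theorem 3.1 holds.*

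Proof: At most $n$ contexts have $N(v)\ge1$. By (5.1), Lemma 5.1 and Pinsker's inequality, with probability at least $1-n\psi(2\log n)\to1$,
$$N(v)\,\|\hat P(\cdot|v)-P(\cdot|v)\|_1^2\le4\log n\quad\text{for all }v\in\tau_n. \tag{5.7}$$
This settles the case where $\mathcal T_n$ is the root. Otherwise (S) gives $nb_n/(\Phi_n\log n)\to\infty$.

We first bound the depth. Let $uw\in\tau_n$. Since $\epsilon_{uw}>0$, it has a sibling $u'w$ of positive probability, and this sibling belongs to $\mathcal T_n$. Both have probability at least $b_n$, hence least period at most $1/b_n$. If $|w|\ge2/b_n$, both would have least period $\operatorname{per}(w)$ by Lemma 5.2(ii), which forces $u=u'$. Thus $|w|<2/b_n=o(n)$.

Let $v$ be a context or the parent of a context. There are at most $2/b_n$ such words, and the occurrence of $v$ at time $t$ is a function of $Z_t$. Apply Lemma 5.5 to $N(v)$ and to the number of times $v$ is followed by each $x\in\mathcal X$, with
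$$j=n-|v|\ge n/2,\qquad\bar\mu=P(v),\qquad\rho_v^2=\frac{384\,\Phi_n\log n}{nP(v)}.$$
The $\rho_v$ tend to zero uniformly, and each deviation has probability at most $4n^{-2}$. So with probability $1-O(1/n)$, for all such $v$,
$$N(v)\ge nP(v)/4,\qquad\|\hat P(\cdot|v)-P(\cdot|v)\|_1\le4d\rho_v. \tag{5.8}$$

By (S), $\rho_w\le\rho_{uw}=o(\epsilon_{uw})$ uniformly over $uw\in\tau_n$. For large $n$, (5.8) and Pinsker's inequality therefore give $N(uw)\ge2$ and
$$\Delta_{uw}\ge nP(uw)\epsilon_{uw}^2/32\ge K_n.$$
Every context is thus retained. Finally, (5.7) and (5.8) imply assertion (ii). □

Theorems 5.1 and 5.2 together prove Theorem 3.1. □

**Proof of Theorem 3.2.**
Choose $\xi>0$ with $1-2\xi>C$. Then choose an integer $Q\ge5$ so large that, with $\theta=1/Q$,
$$(1-2\theta)(1-2\xi)\frac{\log(Q/4)}{\log Q}>C,\qquad(1+\theta)(1-2\xi)<1-\xi,\qquad\log Q>2/\xi. \tag{5.9}$$
Write $X_1X_2\cdots=0^{G_1}1\,0^{G_2}1\cdots$. The $G_i$ are i.i.d. with $\mathbb P[G_i=l]=\theta(1-\theta)^l$, $l\ge0$. Put
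$$s=\Big\lfloor\frac{(1-\xi)\log n}{\log Q}\Big\rfloor,\qquad j=\frac{(1-2\xi)\log n}{\log Q}.$$
By the pigeonhole principle there is a set $\mathcal G\subseteq\{0,\dots,Q-1\}^s$ of vectors with a common coordinate sum $\sigma$ and
$$|\mathcal G|\ge Q^s/(sQ)=n^{1-\xi-o(1)}.$$

Let $\pi_b=\theta^s(1-\theta)^{\sigma+b}$. Since $(1-\theta)^Q\ge e^{-2}$, we have $n\pi_Q\ge e^{-2}n^{\xi-2/\log Q}$, and this exponent is positive. For large $n$ we can therefore choose an integer $b\ge Q$ with
$$\mu=n\theta^2\pi_b\in[(1-\theta)j,\,j].$$

For $g\in\mathcal G$ let $w_g=1\,0^{g_1}1\cdots0^{g_s}1\,0^b$. Call $i\ge s+2$ a *hit* for $g$ if $(G_{i-s},\dots,G_{i-1})=g$ and $G_i\ge b$. Call the hit *strong* if also $i\ge s+3$ and $G_{i-s-1}=0$. Hits correspond to copies of $w_g$ in $X_1X_2\cdots$, and strong hits to copies of $1w_g$. The next symbol is $1$ exactly when $G_i=b$.

Let $\nu_\pm=\lfloor n\theta\pm n^{2/3}\rfloor$. With probability tending to one, the number of ones in $X_1^n$ lies in $[\nu_-,\nu_+)$. Then all hits $i\le\nu_-$ are counted in $N(w_g)$, and no hit $i>\nu_+$ is counted.

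Let $N_g$ and $M_g$ be the numbers of hits and of strong hits with $i\le\nu_-$. Their means are asymptotic to $\mu/\theta$ and $\mu$. In each of the two sums, any two indicators are independent or mutually exclusive, because $b\ge Q$. So the variances do not exceed the means. Call $g$ *typical* if
$$(1-2\theta)j\le M_g\le(1+\theta)j,\qquad M_g\le2\theta N_g,$$
and $g$ has no hit in $(\nu_-,\nu_+]$. The expected number of hits in that interval is $O(n^{-1/3}\log n)$. By Chebyshev's inequality, each $g$ is thus typical with probability $1-o(1)$, uniformly in $g$. By Markov's inequality, at least half of $\mathcal G$ is typical with probability tending to one.

Now condition on $(\min\{G_i,b\})_{i\ge1}$, which determines all hits and strong hits. For the indices with $G_i\ge b$, the events $\{G_i=b\}$ are conditionally independent and have probability $\theta$. For typical $g$, let $E_g$ be the event that $G_i=b$ at all $M_g$ strong hits and at no more than $2\theta N_g$ of the other hits $i\le\nu_-$. By Markov's inequality, its conditional probability is at least
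$$\tfrac12\theta^{M_g}\ge\tfrac12n^{-(1+\theta)(1-2\xi)}.$$
Different vectors $g$ have disjoint sets of hits, so the $E_g$ are conditionally independent. By the second inequality in (5.9), one of them occurs with probability tending to one.

For that $g$ we have $\hat P(1|1w_g)=1$ and $\hat P(1|w_g)\le4\theta$. For large $n$, the first inequality in (5.9) then gives
$$\Delta_{1w_g}\ge(1-2\theta)\,j\log(Q/4)\ge K_n.$$
Also $N(1w_g)=M_g\ge2$, and every binary word is sufficient. Hence $O_n$ occurs. □

**Proof of Theorem 4.1.**
Put $q=\lceil n^{1/2}\rceil$ and $s=K+2\log n$. A sufficient word with $\Delta_w^+\ge K$ is followed by two different symbols, so $N(w)\ge2$. By Lemma 5.3(i), at the cost of probability $e^{-K}$, we may consider only words with $\Gamma(w)\le s$. By Lemmas 5.1 and 5.2(iii), the words with $\operatorname{per}(w)\le q$ contribute at most $3nq\,\psi(K)$.

Let $w$ be sufficient with $\operatorname{per}(w)>q$. Then $N(w)\le q$ by Lemma 5.2(i). Put
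$$\gamma'(w)=\max\{\gamma(w),1/n\},\qquad\lambda=\frac1{2q\gamma'(w)}.$$
We claim that
$$\Delta_w^+\ge K\quad\Longrightarrow\quad\Lambda_w\ge K+\max\{0,\log(\lambda/2)\}. \tag{5.10}$$

For $\lambda\le2$ this follows from (5.1). Otherwise let $p=P(\cdot|w)$, and let $x_0$ be a most probable symbol under $p$. Define a distribution by
$$\tilde p(x)=\lambda p(x)\quad(x\ne x_0),\qquad\tilde p(x_0)=1-\lambda\gamma(w)\ge1-\frac1{2q}.$$
At least one of the at most $q$ symbols following $w$ differs from $x_0$. Therefore
$$\Lambda_w-\Lambda_w(\tilde p)=\sum_{t\in I(w)}\log\frac{\tilde p(X_{t+1})}{p(X_{t+1})}\ge\log\lambda+q\log\Big(1-\frac1{2q}\Big)\ge\log\frac\lambda2.$$
Since $\Lambda_w(\tilde p)\ge\Delta_w^+$ by (5.1), this proves (5.10).

The threshold in (5.10) is at most $(A+1)\log n$. So Lemma 5.1 and (5.3) give
$$\mathbb P[\Delta_w^+\ge K]\le c(\log n)^{2d(d+1)}e^{-K}\cdot4q\gamma'(w)\,\mathbb P[N(w)\ge1].$$
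At most $n^2$ words have $N(w)\ge1$. By Lemma 5.3(ii),
$$\sum_{w;\,\Gamma(w)\le s}\gamma'(w)\,\mathbb P[N(w)\ge1]\le n(s+1)+n.$$
Adding the three contributions proves (i). Assertion (ii) follows from (i) and Theorem 5.2. □

**Proof of Theorem 4.2.**
Let $n$ be large, $L=2\lfloor n^{1/2}/\log^2n\rfloor$ and $R=\lceil L\log L\rceil$. A *block* with address $a\ge1$ and label $j\ge1$ is a word
$$0^a\,1\,0^j\,11\,0^U\,1,$$
where $U$ is uniform on $\{1,\dots,L\}$ and independent of everything written before. An *episode* starts with the symbol $1$ and continues in three phases.

1. For $j=1,\dots,R$, write two blocks with address $R+1$ and label $j$. Stop as soon as their two values of $U$ are equal and at most $L/2$. Call this label $j^*$ and the common value $k$.
2. For $a=2,\dots,R+1$, write one block with address $a$ and label $j^*$. Stop as soon as $U=k$. Call this address $a^*$.
3. Write $L$ blocks with address $a^*-1$ and label $j^*$.

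If phase 1 or 2 ends without success, the later phases are omitted. This has probability at most
$$\big(1-1/(2L)\big)^R+(1-1/L)^R\to0.$$
The part written so far is called *active*. Its length is $O(R^2)=o(n)$. Pad the episode with zeros to length $n$. Let $P_n$ be the law of a two-sided concatenation of independent episodes, with a uniform random shift modulo $n$.

This process is stationary. The start of the current episode is the last $1$ preceded by at least $n/2$ zeros, so it can be read from the last $2n$ symbols. The law of the next symbol depends only on the current episode so far. Thus $P_n$ is a VLMC.

The word $11$ appears only directly before a run $0^U$. Hence, after $11\,0^k$ with $1\le k\le L$, the next symbol is $1$ with probability $1/(L-k+1)$, whatever the earlier past. So every word of positive probability that ends in $11\,0^k$ is sufficient.

With probability tending to one, $X_1^n$ consists of one complete and successful active part and of zeros. Consider then the sufficient word
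$$w=0^{a^*-1}\,1\,0^{j^*}\,11\,0^k.$$
Its child $0w$ appears only in blocks with label $j^*$ and address at least $a^*$. These are the last two blocks of phase 1 and the last block of phase 2, and all three have $U=k$. Therefore
$$N(0w)=3,\qquad\hat P(1|0w)=1.$$

The word $w$ also appears in every block of phase 3 with $U\ge k$. Since $k\le L/2$, we have $N(w)\ge L/3$ with probability tending to one. Apart from the three blocks above, $w$ is followed by $1$ only in the blocks of phase 3 with $U=k$. Their number is binomial with mean $1$. So with probability tending to one, $\hat P(1|w)\le3(\log\log n)/L$ and
$$\Delta_{0w}\ge3\log\frac{L}{3\log\log n}\ge\tfrac32\log n-7\log\log n.$$
Hence $\mathbb P[O_n]\to1$. □
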